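\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Covert Vehicle Misguidance with State Feedback:\\
Values and Saddle Points of the Hypothesis Testing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanaka, Sawada, Watanabe and Iwamoto solved a zero-sum game between a detector with false alarm rate at most $\epsilon$ and an open-loop attacker who must push a scalar Brownian vehicle into an unsafe region with probability at least $c$. They left the feedback game open. We solve their game when the attacker has feedback until any time $T_0\in(0,T]$, where $T$ is the horizon. Let $p$ be the probability of an unsafe outcome without attack. If $\epsilon<p$ and $T_0<T$, a pure attack and a binary test form a saddle point, and the attack is unique in law. At $T_0=0$ this is the known open-loop solution. If $\epsilon>p$, the value is $(1-c)(1-\epsilon)/(1-p)$ for every $T_0>0$ (with randomized tests when $T_0=T$), so the type II error exponent is zero. For $T_0=T$ we treat multidimensional systems with Lipschitz drift and identity noise covariance. There a saddle point always exists with randomized tests, and exists with binary tests only if $\epsilon=p$. For nonexpansive drifts, unsafe sets with null boundary and $\epsilon\ne p$, we also find the least amplitude of a saddle point attack.
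\end{abstract}

\section{Introduction}
A false data injection attack is hardest to detect when it resembles the natural disturbance of the plant. The GPS spoofing experiment of \cite{bhatti} showed that a ship can be led off course in this way. With this example in mind, Tanaka, Sawada, Watanabe and Iwamoto \cite{tanaka} posed a continuous-time game whose payoff is the probability of a missed detection. The detector must keep its false alarm rate at most $\epsilon$, and the attacker must succeed with probability at least $c$. Their main theorem says that, for open-loop attacks, the unique saddle point is a constant bias together with a threshold test on the terminal state.

That test offers no guarantee against an attacker who watches the vehicle. An example in \cite[Section V-A]{tanaka} shows that a feedback attack can evade it with probability one, and the saddle point of the feedback game is left there as an open problem.

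Related work mostly measures stealthiness by a surrogate. Relative entropy is used for discrete-time linear systems in \cite{bai,guo}. Patil, Morgenstein, Sentis and Tanaka \cite{patil} treat feedback attacks on nonlinear continuous-time systems. They also use relative entropy, because the Neyman-Pearson error probabilities are hard to compute. Zhou and Hu \cite{zhou} give a likelihood-based design of stealthy attacks on partially observed linear systems, and \cite{ramtin} studies covert drifts in quickest change detection. On the statistical side, \cite{ck,rk} characterize minimax tests between composite hypotheses by convex duality. We know of no earlier solution of the game of \cite{tanaka} with feedback.

We keep the exact error probabilities and give the attacker feedback until a time $T_0$, for instance the time at which the vehicle leaves the attacker's sensing range. The game solved in \cite{tanaka} is $T_0=0$, and the problem left open there is $T_0=T$. Write $p$ for the probability of an unsafe outcome without attack. Our contributions are as follows.
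\begin{enumerate}
\item For the scalar model of \cite{tanaka}, we solve the game for every $0<T_0<T$. If $\epsilon<p$, we give a saddle point with a pure attack and a binary test, determined by two scalar equations, and prove that the attack is unique in law. Setting $T_0=0$ recovers the saddle point of \cite{tanaka}. If $\epsilon>p$, we compute the value and a binary minimax test, and show that no attack attains the value.
\item For $T_0=T$, we solve the game for $n$-dimensional dynamics with Lipschitz drift and identity noise covariance. With randomized tests there is a saddle point, and the minimax test is unique. With the binary tests of \cite{tanaka}, there is a duality gap unless $\epsilon=p$, and we compute it.
\item For $T_0=T$, $\epsilon\neq p$, nonexpansive drift and an unsafe set with null boundary, we find the least amplitude of a saddle point attack. The attack with this amplitude is unique in law.
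\end{enumerate}

\subsubsection*{Notation}
$\Phi$ and $\Phi'$ are the standard normal distribution function and density, and $N$ is a standard normal variable. We write $y\vee z=\max\{y,z\}$ and $[y]^+=y\vee0$. Indicators are denoted by $\one$. For measures, ``$Q\le\lambda P$ on $G$'' means that the inequality holds for all Borel subsets of $G$.

\section{Problem formulation}
Let $w$ be a standard Brownian motion on $(\Omega,\F,\mu)$ with augmented filtration $\F(t)$. The model of \cite{tanaka} is
\begin{equation}\label{eq:scalar}
dx(t)=\theta(t)dt+dw(t),\quad x(0)=0,\qquad A=\{x(T)>Td\},
\end{equation}
where $\theta$ is the attack and $A$ is the unsafe event. The constants satisfy $d>0$, $c\in(\frac12,1)$ and $\epsilon\in(0,\frac12)$. Let $Q_\theta$ be the law of the path $x$, let $P=Q_0$ be the nominal law, and let $\E$ be expectation under $P$. Put $p=P(A)$. For \eqref{eq:scalar} we have $p=\Phi(-\sqrt Td)<c$.

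When the attacker has feedback throughout, we treat the more general model
\begin{equation}\label{eq:general}
dx(t)=f(t,x(t))dt+\theta(t)dt+dw(t),\quad x(0)=0\in\R^n,\qquad A=\{x(T)\in U\}.
\end{equation}
Here $w$ is $n$-dimensional, $f$ is Lipschitz in both arguments, $U$ is a Borel set, $0<p<c<1$ and $0<\epsilon<1$.

Fix $T_0\in[0,T]$. An \emph{attack} is an $\F(t)$-progressive process $\theta$ with $\int_0^T|\theta(t)|dt<\infty$ almost surely, whose restriction to $(T_0,T]$ is $\F(T_0)$-measurable. For $T_0=0$ and $T_0=T$, these are the open-loop and feedback classes of \cite{tanaka}. An attack is a \emph{state feedback} if it is adapted to the filtration of $x$. It is \emph{admissible} if $\gamma(\theta):=Q_\theta(A)\ge c$.

A \emph{test} is a Borel function $\phi$ from paths to $[0,1]$, which gives the probability of an alarm. It is \emph{binary} if its values lie in $\{0,1\}$, as required in \cite{tanaka}. It is \emph{admissible} if $\alpha(\phi):=\E\phi\le\epsilon$. The payoff is $\beta(\theta,\phi)=1-\E^{Q_\theta}\phi$. The upper and lower values are
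\[
\overline V=\inf_\phi\sup_\theta\beta(\theta,\phi),\qquad
\underline V=\sup_\theta\inf_\phi\beta(\theta,\phi),
\]
where both players range over admissible strategies. If they agree, we write $V(T_0)$ for the value. An admissible pair $(\theta^*,\phi^*)$ is a \emph{saddle point} if
\[
\beta(\theta,\phi^*)\le\beta(\theta^*,\phi^*)\le\beta(\theta^*,\phi)
\quad\text{for all admissible }\theta,\phi.
\]

\section{Preliminaries}
The first two lemmas are classical. The third constructs the binary tests used for $T_0<T$.

\subsection{Girsanov's theorem}
We build attacks from their likelihood ratios by Doob's $h$-transform, a special case of the F\"ollmer drift \cite{follmer}.

\begin{lemma}\label{lem:doob}
In model \eqref{eq:general}, let $0<t_1<\dots<t_k\le T$. Let $g=g(x(t_1),\dots,x(t_k))$ be a positive Borel function of at most exponential growth with $\E g=1$. Then there is a state feedback $\theta_g$, vanishing after $t_k$, with $dQ_{\theta_g}/dP=g$. For $k=1$ it is
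\begin{equation}\label{eq:doob}
\theta_g(t)=\nabla_z\log u(t,x(t)),\qquad u(t,z)=\E[g\mid x(t)=z],\qquad t<t_1.
\end{equation}
The laws $Q_{\theta_g}$ are dense in total variation among probability measures $Q\ll P$.
\end{lemma}
\begin{proof}
Under $P$, the process $B(t)=x(t)-\int_0^tf(s,x(s))ds$ is a Brownian motion with the same filtration as $x$. Let $Z(t)$ be the martingale with terminal value $g$. It is continuous and positive.

Put $t_0=0$. On $[t_{i-1},t_i)$ we have $Z(t)=u(t,x(t))$, where $u$ has $x(t_1),\dots,x(t_{i-1})$ as parameters. By interior parabolic regularity, $u$ is a positive $C^{1,2}$ solution of the backward Kolmogorov equation. Hence $dZ=Z\,\eta\cdot dB$ with $\eta=\nabla_z\log u$, and $\int_0^T|\eta|^2dt<\infty$. By Girsanov's theorem, $x$ is under $gP$ a weak solution of \eqref{eq:general} with $\theta=\eta$. The drift is locally Lipschitz in the state on each $[t_{i-1},t_i)$, and paths are continuous, so pathwise uniqueness holds. The Yamada-Watanabe theorem then gives a strong solution with law $gP$.

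Finally, any probability density is an $L^1(P)$ limit of such functions $g$. Indeed, one can condition on finer and finer time grids, truncate above and below, and normalize. (A density result of this kind appears in \cite[Theorem 3.3]{fuz}.)
\end{proof}

\subsection{Neyman-Pearson lemma}
We use the following form \cite[Theorem 3.2.1]{lr}, in which $Q$ need not be absolutely continuous.

\begin{lemma}\label{lem:np}
Let $Q$ be a probability measure on paths. A test $\phi$ with $\alpha(\phi)=\epsilon$ maximizes $\E^Q\phi$ among admissible tests if and only if, for some $\lambda\in[0,\infty)$,
\begin{equation}\label{eq:np}
Q\ge\lambda P\ \text{ on }\{\phi>0\},\qquad Q\le\lambda P\ \text{ on }\{\phi<1\}.
\end{equation}
A maximizer exists.
\end{lemma}
Since $P$ has no atoms, the set where the likelihood ratio equals $\lambda$ can be split without randomization. Against a fixed $Q$, binary tests are therefore as powerful as general ones.

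\subsection{Interval tests}
The next lemma gives a test whose power is bounded below by an affine function of the attacker's success rate. Its proof adapts the classical construction of two-sided unbiased tests \cite[Section 4.2]{lr}.

\begin{lemma}\label{lem:interval}
Let $L$ be an affine function, other than the identity, with slope $\kappa>0$ and $0<L(1)\le1$. Let $y\in\R$ satisfy
\begin{equation}\label{eq:feas}
e:=L(\Phi(y))\in(0,1),\qquad \kappa\Phi'(y)\le\Phi'(\Phi^{-1}(e)).
\end{equation}
There is a unique $q\in[0,e)$ with
\begin{equation}\label{eq:q}
-\int_q^{q+1-e}\Phi^{-1}(s)ds=\kappa\Phi'(y).
\end{equation}
The interval $I_L(y):=\big(y+\Phi^{-1}(q),\ y+\Phi^{-1}(q+1-e)\big]$ satisfies
\begin{equation}\label{eq:support}
\Pr\{v+N\notin I_L(y)\}\ge L(\Phi(v))\quad\text{for all }v\in\R,
\end{equation}
with equality if and only if $v=y$.
\end{lemma}
\begin{proof}
As $q$ runs over $[0,e]$, the left side of \eqref{eq:q} decreases strictly and continuously from $\Phi'(\Phi^{-1}(e))$ to $-\Phi'(\Phi^{-1}(e))$. So $q$ exists, is unique, is less than $e$, and depends continuously on $y$. In particular the right endpoint $z_+$ of $I=I_L(y)$ is finite.

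Let $\psi(z)=\one_{\{z\notin I\}}-L(\one_{\{z>0\}})$. The left side of \eqref{eq:support} minus the right side is $G(v)=\int\psi(z)\Phi'(z-v)dz$. The choices of $e$ and $q$ say that $G(y)=G'(y)=0$. Equivalently,
\begin{equation}\label{eq:orth}
\int\psi(z)\ell(z)\Phi'(z-y)dz=0\quad\text{for every affine }\ell.
\end{equation}
The set $J=\{\psi<0\}$ is $I$ if $L(0)>0$, and $I\cap(0,\infty)$ otherwise. As $L$ is not the identity, $\psi$ is not almost everywhere zero. Taking $\ell=1$ in \eqref{eq:orth} shows that $J$ has positive length. Taking $\ell(z)=z-z_+$ rules out $J=(-\infty,z_+]$. Thus $J$ is a bounded interval.

For $v\ne y$, the function $\rho(z)=\Phi'(z-v)/\Phi'(z-y)$ is strictly convex. Let $\ell$ be the affine function that agrees with $\rho$ at the endpoints of $J$. Then $\psi(\rho-\ell)$ is nonnegative everywhere and positive inside $J$. By \eqref{eq:orth},
\[
G(v)=\int\psi(z)\big(\rho(z)-\ell(z)\big)\Phi'(z-y)dz>0.\qedhere
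\]
\end{proof}

\section{Main Result}
Consider first model \eqref{eq:scalar} with $T_0<T$. Set
\[
h=T-T_0,\qquad \xi=\frac{x(T_0)-Td}{\sqrt h},\qquad X=\frac{x(T)-Td}{\sqrt h}.
\]
Under $P$, the variable $\xi$ is normal with mean $-Td/\sqrt h$ and variance $T_0/h$. For parameters $m\in\R$ and $\Delta\ge0$, define
\begin{equation}\label{eq:Lr}
L(s)=\Phi(m-\Delta)+\exp\!\big(m\Delta-\tfrac12\Delta^2\big)\big(s-\Phi(m)\big),\qquad
r(\xi)=\frac{\Phi'(\Delta-\xi)}{\Phi'(\Delta-(\xi\vee m))}.
\end{equation}
The parameters will be fixed by the two equations
\begin{align}
F_1(m,\Delta)&:=\E\big[r(\xi)\big(\Phi(\xi\vee m)-c\big)\big]=0,\label{eq:F1}\\
F_2(m,\Delta)&:=\E\big[\Phi(\xi-\Delta)\one_{\{\xi\le m\}}+L(\Phi(\xi))\one_{\{\xi>m\}}\big]-\epsilon=0.\label{eq:F2}
\end{align}

\begin{theorem}\label{thm:window}
Consider model \eqref{eq:scalar} with $0\le T_0<T$. The following statements hold whether or not the tests are required to be binary.
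\begin{enumerate}
\item[(a)] Let $\epsilon<p$. Equations \eqref{eq:F1} and \eqref{eq:F2} have a unique solution $(m,\Delta)$, and $\Delta>0$. A saddle point is given by
\begin{align}
\theta^*(t)&=\begin{cases}
\partial_z\log\E[r(\xi)\mid x(t)=z]\big|_{z=x(t)},& t<T_0,\\
[m-\xi]^+/\sqrt h,& t\ge T_0,
\end{cases}\label{eq:thetastar}\\
\phi^*(x)&=\begin{cases}
\one_{\{X>\Delta\}},&\xi\le m,\\
\one_{\{X\notin I_L(\xi)\}},&\xi>m.
\end{cases}\label{eq:phistar}
\end{align}
The value is $V(T_0)=1-L(c)$. The attack $\theta$ in any saddle point satisfies
\begin{equation}\label{eq:Z}
\frac{dQ_\theta}{dP}=\lambda^*\exp\big\{[m-\xi]^+(X-\Delta)\big\},\qquad\lambda^*=\frac1{\E r(\xi)}.
\end{equation}
\item[(b)] Let $\epsilon=p$. The constant bias $\bar\theta=d+\Phi^{-1}(c)/\sqrt T$ and the test $\one_A$ form a saddle point, and $V(T_0)=1-c$.
\item[(c)] Let $\epsilon>p$ and $T_0>0$. Then
\[
V(T_0)=\frac{(1-c)(1-\epsilon)}{1-p}.
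\]
With $L_0(s)=1-(1-s)(1-\epsilon)/(1-p)$, the binary test $\phi_0=\one_{\{X\notin I_{L_0}(\xi)\}}$ is minimax. There is no saddle point.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:zero}
If $T_0=0$, then $\xi=-\sqrt Td$ is deterministic. Equations \eqref{eq:F1} and \eqref{eq:F2} give $m=\Phi^{-1}(c)$ and $\Delta=\Phi^{-1}(1-\epsilon)-\sqrt Td$. Part (a) then returns the bias $\bar\theta$, the test $x(T)>\sqrt T\Phi^{-1}(1-\epsilon)$, and the value
\begin{equation}\label{eq:open}
V(0)=\Phi\big(\Phi^{-1}(1-\epsilon)-\Phi^{-1}(c)-\sqrt Td\big)
\end{equation}
of \cite[Theorem 1]{tanaka}. That theorem also covers the one case omitted above, namely $T_0=0$ with $\epsilon>p$.
\end{remark}

\begin{remark}
The attack \eqref{eq:thetastar} first reshapes the law of $x(T_0)$. It then applies the smallest constant bias that brings the conditional success rate up to $\Phi(m)$, and no bias if this rate is already exceeded. In the latter event the test is two-sided, so that a bias in either direction is penalized.
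\end{remark}

For $T_0=T$, define
\[
a=\min\Big\{1,\frac\epsilon p\Big\},\quad b=\frac{[\epsilon-p]^+}{1-p},\quad
\phi^\circ=a\one_A+b\one_{A^c},\quad
g^\circ=\frac cp\one_A+\frac{1-c}{1-p}\one_{A^c}.
\]

\begin{theorem}\label{thm:full}
Consider model \eqref{eq:general} with $T_0=T$.
\begin{enumerate}
\item[(a)] The pair $(\theta_{g^\circ},\phi^\circ)$ is a saddle point, and
\begin{equation}\label{eq:VT}
V(T)=\max\Big\{1-\frac{c\epsilon}p,\ \frac{(1-c)(1-\epsilon)}{1-p}\Big\}.
\end{equation}
\item[(b)] Every minimax test equals $\phi^\circ$ $P$-almost surely. An attack $\theta$ belongs to a saddle point if and only if $\gamma(\theta)=c$ and \eqref{eq:np} holds for $Q_\theta$, $\phi^\circ$ and some $\lambda$.
\item[(c)] If the tests must be binary, then $\underline V$ is still given by \eqref{eq:VT}, while $\overline V=1$ for $\epsilon<p$ and $\overline V=1-c$ for $\epsilon\ge p$. A saddle point then exists if and only if $\epsilon=p$.
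\end{enumerate}
\end{theorem}

Part (b) leaves the attacker some freedom. Minimizing the amplitude of the attack removes it. For $\epsilon\ne p$, set
\[
(S,\lambda_0,\sigma)=\begin{cases}
\big(U,\ c/p,\ -1\big),&\epsilon<p,\\
\big(\R^n\setminus U,\ (1-c)/(1-p),\ +1\big),&\epsilon>p,
\end{cases}
\]
and let $\delta$ be the distance from $x(T)$ to the interior of $S$.

\begin{theorem}\label{thm:amp}
In the setting of Theorem~\ref{thm:full}, with randomized tests allowed, assume that $\epsilon\ne p$, that $\partial U$ has Lebesgue measure zero, and that
\begin{equation}\label{eq:nonexp}
(f(t,z)-f(t,z'))\cdot(z-z')\le0\quad\text{for all }t,z,z'.
\end{equation}
There is a unique $K^*>0$ for which $g^*=\lambda_0\exp(\sigma K^*\delta)$ has $\E g^*=1$.
\begin{enumerate}
\item[(a)] The pair $(\theta_{g^*},\phi^\circ)$ is a saddle point, and $|\theta_{g^*}|\le K^*$. Every saddle point attack with $|\theta|\le K^*$ has law $g^*P$.
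\item[(b)] If $0<K<K^*$, there is an admissible test $\phi$ such that $\sup_\theta\beta(\theta,\phi)<V(T)$, where the supremum is over admissible attacks with $|\theta|\le K$. In particular, no such attack belongs to a saddle point of the game in Theorem~\ref{thm:full}(a).
\end{enumerate}
\end{theorem}

\begin{remark}
A state feedback is the drift of $x$ in its own filtration, minus $f$. It is therefore determined almost everywhere by the law of $x$. So the uniqueness in law in Theorems~\ref{thm:window}(a) and~\ref{thm:amp}(a) implies uniqueness of the policy among state feedbacks.
\end{remark}

\begin{remark}
The density $g^\circ$ changes the law of one functional of the path and keeps the conditional laws, as in Baudoin's conditioned diffusions \cite{baudoin}. Least favorable likelihood ratios with a flat part go back to Huber \cite{huber}. The exponential envelope in $g^*$ is the face-lift of Broadie, Cvitani\'c and Soner \cite{bcs}, used in hedging under portfolio constraints. Here the likelihood ratio plays the role of wealth.
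\end{remark}

Subsection~\ref{sec:saddle} verifies the saddle points in Theorems~\ref{thm:window} and~\ref{thm:full}, and Subsection~\ref{sec:unique} proves their uniqueness statements. Subsection~\ref{sec:value} treats the cases without a saddle point. Subsection~\ref{sec:amp} proves Theorem~\ref{thm:amp}. We use the standard fact that if $(\theta,\phi)$ and $(\theta',\phi')$ are saddle points, then so is $(\theta,\phi')$.

\subsection{Saddle point condition}\label{sec:saddle}
The first three steps concern Theorem~\ref{thm:window}(a), so there $\epsilon<p$ and $T_0<T$.

\subsubsection{Choice of $(m,\Delta)$}
Let $C_\Delta(s)=\Phi(\Phi^{-1}(s)-\Delta)$ on $[0,1]$. Its derivative is $\exp(\Delta\Phi^{-1}(s)-\Delta^2/2)$. Hence $C_\Delta$ is convex, and strictly so for $\Delta>0$. The function $L$ in \eqref{eq:Lr} is its tangent at $s=\Phi(m)$. The function $r$ is bounded, locally uniformly in $(m,\Delta)$, so $F_1$ and $F_2$ are continuous.

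Note that $\E\Phi(\xi)=p$. Choose $R>0$ with $cP(\xi>-R)>p$. For $m\le-R$, the integrand of $F_1$ is negative on $\{\xi\le m\}$, and $r=1$ elsewhere. Therefore
\[
F_1\le p-cP(\xi>m)<0\qquad(m\le-R).
\]
Clearly $F_1\ge0$ for $m=\Phi^{-1}(c)$, and $F_1>0$ for larger $m$.

Next, $F_2=p-\epsilon>0$ for $\Delta=0$. Since $L\le C_\Delta$, we always have $F_2\le P(X>\Delta)-\epsilon$. This bound vanishes at
\[
D=\big(\sqrt T\Phi^{-1}(1-\epsilon)-Td\big)/\sqrt h>0
\]
and is negative for $\Delta>D$.

The Poincar\'e-Miranda theorem says that two continuous functions on a rectangle have a common zero if the first has opposite weak signs on the two vertical sides and the second on the two horizontal sides. So a solution exists. Moreover, every solution lies in
\begin{equation}\label{eq:rect}
[-R,\Phi^{-1}(c)]\times(0,D].
\end{equation}

Fix any solution, and let $\kappa$ be the slope of $L$. We check that Lemma~\ref{lem:interval} applies at every $y\ge m$. By strict convexity,
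\[
0<L(\Phi(m))\le L(\Phi(y))<L(1)<1.
\]
At $y=m$, the second condition in \eqref{eq:feas} is an equality. Thus $q=0$ and $I_L(m)=(-\infty,\Delta]$.

For $y>m$, put $e=L(\Phi(y))$ and $\Delta'=y-\Phi^{-1}(e)$. Since $e<C_\Delta(\Phi(y))$, we have $\Delta'>\Delta$. The convex function $C_{\Delta'}$ is then below $L$ at $\Phi(m)$ and equal to $L$ at $\Phi(y)$. Its slope at $\Phi(y)$, which is $\Phi'(\Phi^{-1}(e))/\Phi'(y)$, must exceed $\kappa$. This proves \eqref{eq:feas}. So $\phi^*$ is well defined, and
\[
\phi^*=\one_{\{X\notin I_L(\xi\vee m)\}}.
\]

\subsubsection{Optimality of $\theta^*$}
For any attack, let $v=\xi+h^{-1/2}\int_{T_0}^T\theta(t)dt$. This variable is $\F(T_0)$-measurable, and
\begin{equation}\label{eq:XvN}
X=v+N,\qquad N=\big(w(T)-w(T_0)\big)/\sqrt h,
\end{equation}
with $N$ independent of $\F(T_0)$. Thus $\gamma(\theta)=\E^\mu\Phi(v)$. Condition on $\F(T_0)$ and apply \eqref{eq:support} with $y=\xi\vee m$. For every admissible attack this gives
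\begin{equation}\label{eq:power}
1-\beta(\theta,\phi^*)\ge\E^\mu L(\Phi(v))=L(\gamma(\theta))\ge L(c).
\end{equation}
Equality holds throughout if and only if $v=\xi\vee m$ almost surely and $\gamma(\theta)=c$.

The attack $\theta^*$ has $v=\xi\vee m$. By Lemma~\ref{lem:doob}, its likelihood ratio on $[0,T_0]$ is $\lambda^*r(\xi)$, which is $1$ if $T_0=0$. Equation \eqref{eq:F1} therefore says that $\gamma(\theta^*)=c$. So $\theta^*$ is a best response to $\phi^*$, and $\beta(\theta^*,\phi^*)=1-L(c)$.

\subsubsection{Optimality of $\phi^*$}
Under $P$, the conditional probability of an alarm given $\xi$ is $\Phi(\xi-\Delta)$ for $\xi\le m$ and $L(\Phi(\xi))$ for $\xi>m$. By \eqref{eq:F2}, $\alpha(\phi^*)=\epsilon$. Applying Girsanov's formula to the constant bias on $[T_0,T]$ gives
\[
\frac{dQ_{\theta^*}}{dP}=\lambda^*r(\xi)\frac{\Phi'(X-(\xi\vee m))}{\Phi'(X-\xi)}
=\lambda^*\exp\big\{[m-\xi]^+(X-\Delta)\big\}.
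\]
Where this ratio exceeds $\lambda^*$, we have $\xi<m$ and $X>\Delta$, so $\phi^*=1$. Where it is below $\lambda^*$, we have $\xi<m$ and $X<\Delta$, so $\phi^*=0$. By Lemma~\ref{lem:np}, $\phi^*$ is a best response among all admissible tests. As $\phi^*$ is binary, $(\theta^*,\phi^*)$ is a saddle point for both classes of tests.

\subsubsection{The cases $\epsilon=p$ and $T_0=T$}
If $\epsilon=p$, the test $\one_A$ has size $\epsilon$ and power $\gamma(\theta)\ge c$, with equality for $\bar\theta$. The likelihood ratio of $\bar\theta$ increases with $x(T)$, so $\one_A$ is a best response to it. This proves Theorem~\ref{thm:window}(b).

Now let $T_0=T$ in model \eqref{eq:general}. We have $\alpha(\phi^\circ)=\epsilon$ and $a>b$. Every probability measure $Q$ with $Q(A)\ge c$ satisfies
\begin{equation}\label{eq:affine}
\E^Q\phi^\circ=b+(a-b)Q(A)\ge ca+(1-c)b,
\end{equation}
with equality if and only if $Q(A)=c$. By Lemma~\ref{lem:doob}, the attack $\theta_{g^\circ}$ has law $g^\circ P$, which gives $A$ probability $c$. Since $c/p>(1-c)/(1-p)$, condition \eqref{eq:np} holds with $\lambda=c/p$ if $\epsilon\le p$, and with $\lambda=(1-c)/(1-p)$ if $\epsilon>p$. So $(\theta_{g^\circ},\phi^\circ)$ is a saddle point. Its payoff $1-ca-(1-c)b$ equals \eqref{eq:VT}. This proves Theorem~\ref{thm:full}(a).

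\subsection{Uniqueness of the saddle point}\label{sec:unique}
\subsubsection{The attack in Theorem~\ref{thm:window}(a)}
Let $\theta$ belong to a saddle point. Then $(\theta,\phi^*)$ is a saddle point, and equality in \eqref{eq:power} gives $v=\xi\vee m$ almost surely.

Encode the path as $(Y,X)$, where $Y$ consists of $x|_{[0,T_0]}$ and the bridge
\[
x(t)-x(T_0)-\tfrac{t-T_0}h\big(x(T)-x(T_0)\big),\qquad T_0\le t\le T.
\]
This bridge is the corresponding bridge of $w$ plus an $\F(T_0)$-measurable function. Hence $N$ in \eqref{eq:XvN} is independent of $Y$. Given $Y$, the variable $X$ is thus normal with variance one. Its mean is $\xi\vee m$ under $Q_\theta$ and $\xi$ under $P$.

The test $\phi^*$ is most powerful against $Q_\theta$. By the note after Lemma~\ref{lem:np}, this is true among all tests even if the game has only binary ones. So \eqref{eq:np} holds for some $\lambda$. In particular $Q_\theta\le\lambda P$ on $\{X\in I_L(\xi\vee m)\}$. This event has positive conditional $Q_\theta$-probability for every $Y$. It follows that the law of $Y$ under $Q_\theta$ is absolutely continuous with respect to its law under $P$. Therefore
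\[
\frac{dQ_\theta}{dP}=H(Y)\exp\{[m-\xi]^+X\}
\]
for some Borel function $H$.

For $P$-almost every $Y$, this continuous function of $X$ is at most $\lambda$ almost everywhere in $I_L(\xi\vee m)$, and at least $\lambda$ almost everywhere outside. It must equal $\lambda$ at the right endpoint of the interval. If $\xi<m$, that endpoint is $\Delta$. If $\xi\ge m$, the function is constant. In both cases
\[
\frac{dQ_\theta}{dP}=\lambda\exp\{[m-\xi]^+(X-\Delta)\},
\]
and normalization gives $\lambda=\lambda^*$. This is \eqref{eq:Z}.

Every solution of \eqref{eq:F1} and \eqref{eq:F2} yields a saddle point, so all solutions give the same density \eqref{eq:Z}. For $T_0>0$, the pair $(\xi,X)$ has full support in $\R^2$, and the density determines $(m,\Delta)$. For $T_0=0$, the solution is the one in Remark~\ref{rem:zero}. This completes the proof of Theorem~\ref{thm:window}(a).

\subsubsection{The test and the attacks in Theorem~\ref{thm:full}}
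For an admissible test $\phi$, let $a'$ and $b'$ be its $P$-essential infima on $A$ and $A^c$. We claim that
\begin{equation}\label{eq:essinf}
\sup_\theta\beta(\theta,\phi)\ge1-c'a'-(1-c')b'\qquad\text{for all }c'\in[c,1].
\end{equation}
Let $c<c'<1$ and $s>0$. The sets $G_1=A\cap\{\phi<a'+s\}$ and $G_0=A^c\cap\{\phi<b'+s\}$ have positive probability. By Lemma~\ref{lem:doob}, the measure $c'P(\cdot\mid G_1)+(1-c')P(\cdot\mid G_0)$ is a total variation limit of attack laws. Since $c'>c$, these attacks are eventually admissible. Letting $s\downarrow0$ proves \eqref{eq:essinf} for such $c'$. The endpoints follow by continuity.

If $\phi$ is minimax, then \eqref{eq:essinf} gives $ca'+(1-c)b'\ge ca+(1-c)b$. We also have
\[
pa'+(1-p)b'\le\E\phi\le\epsilon,\qquad a',b'\in[0,1].
\]
Because $c/p>(1-c)/(1-p)>0$, the only maximizer of $ca'+(1-c)b'$ under these constraints is $(a,b)$. Thus $\phi\ge\phi^\circ$ almost surely. Since $\E\phi\le\E\phi^\circ$, the two tests agree almost surely.

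For the attacker, \eqref{eq:affine} and Lemma~\ref{lem:np} show that for any probability measure $Q$ with $Q(A)\ge c$,
\begin{equation}\label{eq:char}
\min_\phi\E^Q[1-\phi]=V(T)\iff Q(A)=c\text{ and \eqref{eq:np} holds for }\phi^\circ\text{ and some }\lambda.
\end{equation}
This proves Theorem~\ref{thm:full}(b).

\subsection{Value of the game without a saddle point}\label{sec:value}
\subsubsection{Proof of Theorem~\ref{thm:window}(c)}
Here $L_0(s)=b+(1-b)s$ with $0<b<1$. The function $\Psi=\Phi'\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at $1$. Hence $\Psi(L_0(s))\ge(1-b)\Psi(s)$, which is \eqref{eq:feas} for every $y$. So $\phi_0$ is well defined, and
\[
\alpha(\phi_0)=\E L_0(\Phi(\xi))=L_0(p)=\epsilon.
\]
As in \eqref{eq:power}, every admissible attack has $\beta(\theta,\phi_0)\le1-L_0(c)$. Thus $\overline V\le(1-c)(1-\epsilon)/(1-p)$.

For the lower bound, let $P_M$ be the law under a constant bias $M$ on $[0,T_0]$ and no bias afterwards. Then $p_M:=P_M(A)\to1$ as $M\to\infty$. For large $M$, put $\pi=(c-p)/(p_M-p)\in(0,1)$. Apply Lemma~\ref{lem:doob} to
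\[
g=1-\pi+\pi\exp\big(Mx(T_0)-\tfrac12M^2T_0\big).
\]
The resulting state feedback vanishes after $T_0$. Its law is $(1-\pi)P+\pi P_M$, so its success rate is $c$. Against every admissible test, its payoff is at least $(1-\pi)(1-\epsilon)$. This tends to $(1-c)(1-\epsilon)/(1-p)$, which proves the formula for the value.

Suppose that $\theta$ belongs to a saddle point. We have shown that $V(T_0)=V(T)$, so \eqref{eq:char} gives $Q_\theta=\lambda P$ on $A^c$, with $\lambda=(1-c)/(1-p)<1$. By \eqref{eq:XvN}, the law of $X$ under $Q_\theta$ is a Gaussian convolution, so its density is real analytic. This density equals $\lambda$ times the nominal density on $(-\infty,0]$, and hence on all of $\R$. Its integral is then $\lambda<1$, a contradiction.

\subsubsection{Proof of Theorem~\ref{thm:full}(c)}
The lower value is unchanged, by the note after Lemma~\ref{lem:np}. For an admissible binary test, $a'$ and $b'$ lie in $\{0,1\}$. If $a'=0$, then \eqref{eq:essinf} with $c'=1$ gives $\sup_\theta\beta=1$. If $a'=1$, then $p\le\epsilon$, and $b'=0$ because $\epsilon<1$. In this case \eqref{eq:essinf} with $c'=c$ gives $\sup_\theta\beta\ge1-c$, and the test $\one_A$ attains this bound. This determines $\overline V$. It exceeds \eqref{eq:VT} unless $\epsilon=p$, and for $\epsilon=p$ the test $\phi^\circ$ is itself binary.

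\subsection{Least amplitude}\label{sec:amp}
We prove Theorem~\ref{thm:amp}. Under $P$, the variable $x(T)$ has a density, and $\partial U$ is null. So $S$ has nonempty interior, and $\{\delta=0\}=\{x(T)\in S\}$ almost surely. The function $K\mapsto\lambda_0\E\exp(\sigma K\delta)$ is therefore continuous and strictly monotone on $[0,\infty)$. It decreases from $c/p>1$ to $c<1$ if $\epsilon<p$. It increases from $\lambda_0<1$ to infinity if $\epsilon>p$. This defines $K^*$.

\subsubsection{The attack $\theta_{g^*}$}
We have $g^*=\lambda_0$ almost surely on $\{x(T)\in S\}$, so $\E[g^*\one_A]=c$. Also $g^*\le\lambda_0$ if $\epsilon<p$, and $g^*\ge\lambda_0$ if $\epsilon>p$. By Theorem~\ref{thm:full}(b), $(\theta_{g^*},\phi^\circ)$ is a saddle point.

Start two nominal trajectories at time $t$ from $z$ and $z'$, with the same noise. By \eqref{eq:nonexp}, their distance never increases. Since $\log g^*$ is a $K^*$-Lipschitz function of $x(T)$, the function $u$ in \eqref{eq:doob} satisfies $u(t,z)\le\exp(K^*|z-z'|)u(t,z')$. Hence $|\theta_{g^*}|\le K^*$.

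\subsubsection{Likelihood ratios of bounded attacks}
Let $B$ be the $P$-Brownian motion in the proof of Lemma~\ref{lem:doob}. Let $\mathcal Z_K$ be the set of terminal values $Z=Z(T)$ of the processes
\[
Z(t)=\exp\Big\{\int_0^t\eta\cdot dB-\frac12\int_0^t|\eta|^2ds\Big\},
\]
where $\eta$ is progressive in the filtration of $x$ and $|\eta|\le K$. Every attack with $|\theta|\le K$ has its likelihood ratio in $\mathcal Z_K$. Indeed, by the innovation theorem \cite[Section 7.4]{ls}, one can take $\eta(t)$ to be the conditional mean of $\theta(t)$ given $x|_{[0,t]}$.

\begin{lemma}\label{lem:lift}
If $Z\in\mathcal Z_K$ and $Z=\lambda_0$ almost surely on $\{x(T)\in S\}$, then $|\log(Z/\lambda_0)|\le K\delta$ almost surely.
\end{lemma}
\begin{proof}
Fix $R>0$ and an open ball in $S$ with center $z$ and radius $\varrho$. For $t<T$, put $\tau=T-t$ and
\[
\nu=\frac{z-x(t)}\tau\one_{\{|x(t)|\le R\}}.
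\]
Girsanov's theorem gives a measure $\tilde P$, equivalent to $P$, under which $\tilde B(s)=B(s)-\nu[s-t]^+$ is a Brownian motion. On $\{|x(t)|\le R\}$,
\begin{align*}
x(T)-z&=\int_t^Tf(s,x(s))ds+\tilde B(T)-\tilde B(t),\\
\log\frac Z{Z(t)}&=\int_t^T\eta\cdot\nu\,ds+\int_t^T\eta\cdot d\tilde B-\frac12\int_t^T|\eta|^2ds.
\end{align*}
Consider the two events
\[
\sup_{t\le s\le T}|\tilde B(s)-\tilde B(t)|\le\frac\varrho2,\qquad
\Big|\int_t^T\eta\cdot d\tilde B\Big|\le2K\sqrt\tau.
\]
Given $x|_{[0,t]}$, the first has a $\tilde P$-probability that is deterministic and tends to one as $\tau\to0$. The second has conditional probability at least $3/4$, by Chebyshev's inequality. For small $\tau$, they therefore occur together with positive conditional probability.

On the first event, and when $|x(t)|\le R$, Gronwall's inequality bounds $|x|$ on $[t,T]$ by a constant independent of $t$. For small $\tau$ this gives $|x(T)-z|<\varrho$, and so $Z=\lambda_0$. When both events occur, we obtain
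\[
|\log(Z(t)/\lambda_0)|\le K|z-x(t)|+2K\sqrt\tau+\tfrac12K^2\tau.
\]
This inequality involves only $x|_{[0,t]}$, so it holds almost surely on $\{|x(t)|\le R\}$. Let $t\uparrow T$ and then $R\uparrow\infty$ along sequences. Finally, take the infimum over $z$ in a countable dense subset of the interior of $S$.
\end{proof}

Suppose that $Z\in\mathcal Z_K$ has $\E[Z\one_A]\ge c$ and $\min_\phi\E[Z(1-\phi)]=V(T)$. We have $0<\phi^\circ<1$ on $\{x(T)\in S\}$, so \eqref{eq:char} gives $Z=\lambda_0$ there. By Lemma~\ref{lem:lift},
\[
Z\ge\lambda_0\exp(-K\delta)\quad\text{if }\epsilon<p,\qquad
Z\le\lambda_0\exp(K\delta)\quad\text{if }\epsilon>p.
\]
Taking expectations gives $K\ge K^*$. If $K=K^*$, both sides have mean one, so $Z=g^*$. This proves part (a).

For part (b), note that $\mathcal Z_K$ consists of the variables $Z=1+\int_0^T\zeta\cdot dB$ in $L^2(P)$ whose martingales satisfy $|\zeta(t)|\le KZ(t)$. By the It\^o isometry, this is a closed convex set. It is bounded, since $\E Z^2\le\exp(K^2T)$. Its subset $\mathcal C=\{Z\in\mathcal Z_K:\E[Z\one_A]\ge c\}$ is thus convex and weakly compact, and so is the set of admissible tests.

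If $\mathcal C$ is empty, there is nothing to prove. Otherwise, the payoff is affine and weakly continuous in each variable, and the minimax theorem gives
\[
\min_\phi\max_{Z\in\mathcal C}\E[Z(1-\phi)]=\max_{Z\in\mathcal C}\min_\phi\E[Z(1-\phi)],
\]
with all extrema attained. The right side is at most $V(T)$ by \eqref{eq:affine}. Equality would force $K\ge K^*$, as shown above. This proves part (b).

\section{Discussion}
\subsection{The value of feedback}
For $\epsilon>p$, any positive feedback time gives the attacker the full value $V(T)$. For $\epsilon<p$, the gain is gradual.

\begin{corollary}
In model \eqref{eq:scalar} with $\epsilon<p$ and randomized tests allowed, $V(T_0)$ is continuous and strictly increasing on $[0,T]$. It runs from \eqref{eq:open} to $1-c\epsilon/p$.
\end{corollary}
\begin{proof}
The attack classes increase with $T_0$, so $V$ is nondecreasing. Suppose that $V(T_0)=V(T_1)$ with $T_0<T_1<T$. The saddle point attack for $T_0$ is then also one for $T_1$, so the two densities \eqref{eq:Z} agree. But the first is a function of $x(T_0)$ and $x(T)$, while the second varies with $x(T_1)$ when these are fixed. Hence $V$ is strictly increasing.

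The functions $F_1$ and $F_2$ are jointly continuous in $(T_0,m,\Delta)$ for $T_0<T$. The rectangle \eqref{eq:rect} can be chosen locally bounded in $T_0$. The unique solution $(m,\Delta)$ is therefore continuous on $[0,T)$, and so is $V$.

For continuity at $T$, take the attack of Theorem~\ref{thm:full}(a) for a success rate $c'\in(c,1)$, and switch it off at $T_0$. By martingale convergence, its likelihood ratio converges in $L^1(P)$ to that of the original attack as $T_0\uparrow T$. It is eventually admissible, so $\liminf V(T_0)\ge1-c'\epsilon/p$. Now let $c'\downarrow c$.
\end{proof}

The example in \cite[Section V-A]{tanaka} has $T=1$, $d=1.5$ and $c=1-\epsilon=0.95$, so $p\approx0.067>\epsilon$. The value rises from $V(0)\approx0.067$ to $V(T)\approx0.289$. Under full feedback, every admissible binary test has worst-case failure rate one. The guarantee $0.289$ is achieved by raising an alarm with probability $\epsilon/p\approx0.748$ whenever the terminal state is unsafe.

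\subsection{The error exponent}
Fix $c$, $d$ and $\epsilon$ in model \eqref{eq:scalar}, and let $T\to\infty$. The open-loop value \eqref{eq:open} decays with exponent $d^2/2$. Since $p\to0$, Theorems~\ref{thm:window}(c) and~\ref{thm:full}(a) give
\[
V(T_0)\to(1-c)(1-\epsilon)>0
\]
for any choice of $T_0\in(0,T]$. So the exponent is zero under feedback. The reason is that the success constraint holds only on average, and a feedback attacker can give up on a fraction of the runs. In this regime $\phi^\circ$ still detects every run that ends in the unsafe region.

For $T_0=T$, moderate signals suffice. When $\epsilon>p$, the equation for $K^*$ reads
\[
\exp\big\{KT(K/2-d)\big\}\,\Phi\big(\sqrt T(K-d)\big)=\frac{c(1-p)}{1-c}.
\]
The left side equals $\E[\exp(K\delta)\one_A]$, so it increases with $K$. As $T\to\infty$, it tends to zero for $0<K<2d$ and to infinity for $K>2d$. Hence $K^*\to2d$, which is twice the limit of the open-loop bias $\bar\theta$.

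\section{Future work}
Theorem~\ref{thm:amp} shows that an amplitude limit $K<K^*$ strictly helps the detector, but it does not give the value of that game. For $0<T_0<T$, we have not classified all minimax tests. Our solution in that range also uses the Gaussian law of the final increment, and we do not have a version for nonlinear dynamics. Attackers with noisy or delayed measurements of the state are a further open case.

\end{document}
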